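# Coexisting phases in optimal Bayesian inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Bayes-optimal inference of rank-$D$ tensor products with i.i.d. bounded rows and an additional linear channel with positive definite parameter. Where the limit free energy is differentiable, the Hopf formula has a single maximizer, which Chen and Issa identified as the limit overlap. We determine what the set of maximizers can be at the remaining points. It is always finite, and in the Loewner order it is the lattice of ideals of a forest with at most $D$ leaves. Conversely, every finite forest occurs. Two maximizers can be incomparable only if the model splits exactly into independent parts. No convexity, genericity or non-degeneracy is assumed.

## 1. Introduction

The limit free energy of a finite-rank tensor inference model is the maximum of an explicit functional over positive semi-definite matrices [7]. Chen and Issa [6] proved that at each interior differentiable point the maximizer is unique and the overlap concentrates on it. The other points form a null set. They are the first-order phase transitions, where several maximizers, or *phases*, coexist.

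In this note, we ask which sets of matrices can coexist in this way. For rank one, the phases are real numbers, so they are ordered. For higher rank, much more seems possible. Two phases could recover different directions of the signal, or a symmetry of the prior could produce a circle of phases. Moreover, the Loewner order is not a lattice order, so the usual theory of supermodular maximization does not apply.

The answer turns out to be rigid. Any two phases are opposite corners of a parallelogram of phases. If the parallelogram is non-degenerate, the model splits into independent parts at its lowest corner, and it remains split in all higher phases. Hence the jumps between phases can branch but never merge, and they form a forest. We also show that there is no further restriction on the order structure.

### 1.1. Setting and the main result

We follow the notation of [6]. The space $S^D$ of real symmetric $D\times D$ matrices carries the entry-wise inner product $a\cdot b$. The cones of positive semi-definite and positive definite matrices are $S^D_+$ and $S^D_{++}$. We write $a\le b$ when $b-a\in S^D_+$. A Hessian is viewed both as a linear map and as a bilinear form $[\cdot,\cdot]$.

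Fix $\mathsf p,L\in\mathbb N$ and $A\in\mathbb R^{D^{\mathsf p}\times L}$. For $t\ge0$ and $h\in S^D_+$, a signal $X\in\mathbb R^{N\times D}$ is observed through
$$Y=\sqrt{2t/N^{\mathsf p-1}}\,X^{\otimes\mathsf p}A+W,\qquad \bar Y=X\sqrt{2h}+Z,$$
where $W$ and $Z$ are independent standard Gaussian arrays. The free energy $\bar F_N(t,h)$ is $1/N$ times the relative entropy of $(Y,\bar Y)$ with respect to $(W,Z)$. We always assume the following.

**(HS)** The rows of $X$ are i.i.d. with a law $P$ supported in $[-1,1]^D$.

For $k\in S^D$ and $y\in\mathbb R^D$, set
$$\Lambda_k(y)=\log\int e^{y\cdot x-x\cdot kx}\,\mathrm dP(x),\qquad \mathrm d\mu_{k,y}(x)=e^{y\cdot x-x\cdot kx-\Lambda_k(y)}\,\mathrm dP(x).$$
Let $\xi\sim P$ and let $\zeta$ be an independent standard Gaussian vector. For $k\ge0$, put $y_k=2k\xi+\sqrt{2k}\,\zeta$. Then $\mu_{k,y_k}$ is the law of $\xi$ given $y_k$. Define
$$\psi(k)=\mathbb E\Lambda_k(y_k),\qquad \psi^*(q)=\sup_{k\in S^D_+}\{k\cdot q-\psi(k)\},\qquad \mathsf H(q)=(AA^\intercal)\cdot q^{\otimes\mathsf p},$$
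$$\Phi_{t,h}(q)=h\cdot q-\psi^*(q)+t\mathsf H(q).$$

**Theorem 1.1** ([7, Theorem 1.1 and Lemma 2.2]). *The function $\bar F_N$ converges pointwise to the Hopf formula $f(t,h)=\sup_{q\in S^D_+}\Phi_{t,h}(q)$. The gradient $\nabla_h\bar F_N(t,\cdot)$ is nondecreasing, and therefore*
$$f(t,h+a+b)+f(t,h)\ge f(t,h+a)+f(t,h+b),\qquad\forall\, h,a,b\in S^D_+.\tag{1.1}$$

Let $M(t,h)$ be the set of maximizers of $\Phi_{t,h}$ on $S^D_+$. We call its elements *phases*, and we call $k_q=h+t\nabla\mathsf H(q)$ the *field* of the phase $q$. By [6, Theorem 1.3] and Proposition 2.1 below, for $t>0$ and $h\in S^D_{++}$ the phases are exactly the limits of the values at which the overlap concentrates, taken along differentiable points tending to $(t,h)$.

A *forest* is a finite poset in which the elements below any given element form a chain. Its *leaves* are its maximal elements. An *ideal* of a poset is a downward closed subset, possibly empty.

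**Theorem 1.2.** *Let $t>0$ and $h\in S^D_{++}$. There exist a forest $\mathsf T$ with at most $D$ leaves, a phase $q_-$, nonzero matrices $(\alpha_j)_{j\in\mathsf T}$ in $S^D_+$, and real numbers $(\lambda_j)_{j\in\mathsf T}$ with the following properties.*

1. *The map $I\mapsto q_I=q_-+\sum_{j\in I}\alpha_j$ is an order isomorphism from the ideals of $\mathsf T$ onto $M(t,h)$.*
2. *For $(s,a)\in\mathbb R\times S^D$, as $\varepsilon\downarrow0$,*
$$\frac{f(t+\varepsilon s,h+\varepsilon a)-f(t,h)}{\varepsilon}\longrightarrow s\mathsf H(q_-)+a\cdot q_-+\max_{I\text{ ideal}}\sum_{j\in I}(s\lambda_j+a\cdot\alpha_j).$$
3. *Let $q,r$ be incomparable phases, and let $w$ be the largest phase below both. Then $\nabla^2\mathsf H(w)[q-w,r-w]=0$. Moreover, there are two linear forms on $\mathbb R^D$ that are non-constant and independent under $\mu_{k_w,y}$ for every $y\in\mathbb R^D$.*

*Conversely, for every forest $\mathsf T$, there are $D,\mathsf p,A,P$ and $h\in S^D_{++}$ such that $M(1,h)$ is order isomorphic to the lattice of ideals of $\mathsf T$.*

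*Proof.* Parts (1) and (3) are contained in Propositions 4.1 and 5.1. Part (2) follows from Proposition 4.1 and (2.1). The converse is Proposition 6.1. ∎

The empty forest corresponds to a differentiable point. The lattices that occur are those built from a single point by taking products and adjoining a new least element. For example, a square with an extra phase below it occurs, while a square with an extra phase above it never does. The construction in Section 6 gives $2^D$ phases in rank $D$, so the bound on the number of leaves is sharp.

**Remark 1.3** (Symmetry). The subdifferential of $f$ is a polytope at every interior point. Also, a connected group of linear symmetries of $(P,\mathsf H,h)$ fixes every phase, since it acts continuously on a finite set.

**Remark 1.4** (Community models). Suppose that the support of $P$ is affinely independent, for instance when each row is the indicator vector of a label. Then the phases are totally ordered, for every $A$. Indeed, given two non-constant functions on the support, there are two points at which both take different values. The uniform law on these two points is a limit of laws $\mu_{k,y}$, and the two functions are dependent under it. So Part (3) excludes incomparable phases.

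As in [6], we work in the interior of the cone. The proof perturbs $h$ in all directions, and we make no claim when $h$ is singular. We also do not study the law of the overlap at a coexistence point itself.

### 1.2. Other related works

The closest result we know is [7, Proposition 3.9], which shows that the subdifferential of $f$ has a largest element. The monotonicity behind (1.1) also plays a central role in [16]. Uniqueness of the maximizer, or differentiability, outside an exceptional set of parameters appears in [3, 11, 17]. Overlap concentration after averaging over a perturbation is proved in [1]. These works do not describe the maximizers at the exceptional parameters.

For signals with i.i.d. entries, [2, 13] reduce the variational formula at $h=0$ to its rank-one version, under an analyticity hypothesis. Detection thresholds for independent spikes are studied in [8]. Section 5 is a decoupling statement in the same spirit, for arbitrary interactions. Total ordering of overlaps is also the content of Panchenko's synchronization [15] in vector spin glasses. There it is enforced by a perturbation, whereas our model is not perturbed.

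Maximizers of a supermodular function on a lattice form a sublattice [19]. The duality between submodularity and exchange properties is developed in [14] and, for Banach lattices, in [10]. Section 3 uses a duality of this kind for a cone that is not a lattice cone. The commutation argument in Lemma 4.2 is the one showing that the center of a cubic form is commutative [9].

## 2. Phases and their fields

**Proposition 2.1** (Properties of phases). *Let $t\ge0$ and $h\in S^D_{++}$. The set $M(t,h)$ is nonempty and compact, and has a closed graph in $(t,h)$. Every phase satisfies $q=\nabla\psi(k_q)$. For $t>0$,*
$$\lim_{\varepsilon\downarrow0}\frac{f(t+\varepsilon s,h+\varepsilon a)-f(t,h)}{\varepsilon}=\max_{q\in M(t,h)}\{s\mathsf H(q)+a\cdot q\}.\tag{2.1}$$
*If $q\in M(t,h)$ and $0\le s<t$, then $M(s,h+(t-s)\nabla\mathsf H(q))=\{q\}$.*

Let $C_k(y)=\nabla^2\Lambda_k(y)$ be the covariance matrix of $\mu_{k,y}$. Let $\Sigma=\mathbb E\,\xi\xi^\intercal$, and write $\mathcal I$ for mutual information.

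**Lemma 2.2.** *The function $\psi$ is convex and Lipschitz on $S^D_+$, and real-analytic on $S^D_{++}$. For $k\in S^D_{++}$, the vector $y_k$ has a positive density, $\mathbb EC_k(y_k)\le(2k)^{-1}$, and*
$$\begin{gathered}\psi(k)=k\cdot\Sigma-\mathcal I(\xi;y_k),\qquad\nabla\psi(k)=\Sigma-\mathbb EC_k(y_k)\ge0,\\ \nabla^2\psi(k)a=2\,\mathbb E\big[C_k(y_k)\,a\,C_k(y_k)\big].\end{gathered}\tag{2.2}$$

*Proof.* The first identity is the Bayes rule. The derivatives are the case $N=1$, $t=0$ of [7, (2.2) and the proof of Lemma 2.3]. They give convexity and the Lipschitz bound. The bound on $\mathbb EC_k(y_k)$ follows by comparison with the estimator $(2k)^{-1}y_k$.

The density of $y_k$ is $e^{\Lambda_k}\gamma_{2k}$, where $\gamma_{2k}$ is the centered Gaussian density with covariance $2k$. Thus $\psi(k)=\int\Lambda_ke^{\Lambda_k}\gamma_{2k}\,\mathrm dy$. For complex $k$ near a point of $S^D_{++}$, we have $|\operatorname{Im}(x\cdot kx)|\le\pi/4$ on the support of $P$. Hence $\Lambda_k(y)$ is holomorphic in $k$ and is $O(1+|y|)$, while $\gamma_{2k}$ keeps a Gaussian bound. So the integral is holomorphic. ∎

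Tensor products of positive semi-definite matrices are positive semi-definite. Therefore
$$\nabla^n\mathsf H(q)[\alpha_1,\dots,\alpha_n]\ge0,\qquad\forall\, n\ge1,\quad q,\alpha_1,\dots,\alpha_n\in S^D_+.\tag{2.3}$$
In particular, $\nabla\mathsf H\ge0$ on $S^D_+$, and both $\nabla\mathsf H$ and $\nabla\psi$ are nondecreasing.

*Proof of Proposition 2.1.* The function $\psi^*$ is lower semi-continuous, and it is infinite on $S^D_+$ outside a bounded set. This gives the first assertion, and (2.1) is the envelope theorem.

Let $q$ be a phase and $k=k_q\in S^D_{++}$. Move from $q$ toward $q'=\nabla\psi(k)$ and use the convexity of $\psi^*$. Maximality gives
$$\psi^*(q)\le\psi^*(q')+k\cdot(q-q')=k\cdot q-\psi(k).$$
So the interior point $k$ attains the supremum defining $\psi^*(q)$, and $q=\nabla\psi(k)$. In particular, $M(0,k)=\{\nabla\psi(k)\}$. The last assertion follows from
$$\Phi_{s,\,h+(t-s)\nabla\mathsf H(q)}=\tfrac st\,\Phi_{t,h}+\big(1-\tfrac st\big)\,\Phi_{0,k}.\qquad∎$$

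**Removing deterministic coordinates.** An invertible linear change of the signal acts on phases by a congruence, which preserves the order. After such a change, $\xi=(\xi',c)$, where $\xi'$ has invertible covariance, $c$ is deterministic, and either $c=0$ or $\mathbb E\xi'=0$. By (2.2), $\psi(k)=\psi'(k')+c\cdot k''c$, where $k',k''$ are the diagonal blocks of $k$ and $\psi'$ is associated with $\xi'$.

By Proposition 2.1, the phases are then the matrices $\operatorname{diag}(q',cc^\intercal)$, where $q'$ maximizes the Hopf functional built from $\psi'$, the block $h'$ of $h$, and the polynomial $\mathsf H'(q')=\mathsf H(\operatorname{diag}(q',cc^\intercal))$. This reduced problem inherits (1.1) and (2.3), which are the only properties of $f$ and $\mathsf H$ used in Sections 3–5. It also has the same family of tilted measures. So **from now on, $P$ is not supported in an affine hyperplane.**

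Then $C_k(y)$ is positive definite. By (2.2), $\nabla^2\psi(k)$ is a positive definite form and $\nabla\psi(k)\in S^D_{++}$ for $k\in S^D_{++}$. On $S^D_{++}$, set $G=\nabla\mathsf H\circ\nabla\psi$ and
$$V(k)=\Phi_{t,h}(\nabla\psi(k))=\psi(k)+(h-k)\cdot\nabla\psi(k)+t\mathsf H(\nabla\psi(k)).$$
We have
$$\nabla V(k)=\nabla^2\psi(k)\big(h+tG(k)-k\big).\tag{2.4}$$
Hence the fields are exactly the global maximizers of $V$, and they solve $k=h+tG(k)$. The map $q\mapsto k_q$ is a homeomorphism and an order isomorphism from the phases onto the fields.

## 3. An exchange property

In Sections 3–5, we fix $t>0$ and $h\in S^D_{++}$, and write $M=M(t,h)$. A *rectangle* is a quadruple of phases
$$(w,\ w+\alpha,\ w+\beta,\ w+\alpha+\beta),\qquad\alpha,\beta\in S^D_+,\qquad\nabla^2\mathsf H(w)[\alpha,\beta]=0.$$
We allow $\alpha$ or $\beta$ to vanish.

**Proposition 3.1** (Exchange). *For all $q,r\in M$, there is a rectangle $(w,q,r,w')$. It satisfies $\mathsf H(w)+\mathsf H(w')=\mathsf H(q)+\mathsf H(r)$.*

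*Proof.* Step 1. Set $\sigma(c)=\max_{u\in M}\{c\cdot u-\mathsf H(u)\}$ for $c\in S^D$. By (2.1), this is the derivative of $f$ in the direction $(-1,c)$. Apply (1.1) at $(t-\varepsilon,h+\varepsilon c)$ with increments $\varepsilon a$ and $\varepsilon b$, and let $\varepsilon\downarrow0$. We get
$$\sigma(c+a+b)+\sigma(c)\ge\sigma(c+a)+\sigma(c+b),\qquad\forall\, c\in S^D,\ a,b\in S^D_+.\tag{3.1}$$

Step 2. Let $\mathcal K$ be the convex hull of $\{(u,\mathsf H(u)):u\in M\}$, which is compact. We claim that there are $(w,\lambda),(w',\lambda')\in\mathcal K$ such that
$$\big(w+w'-q-r,\ \ w'-q,\ \ w'-r,\ \ \mathsf H(q)+\mathsf H(r)-\lambda-\lambda'\big)\in\{0\}\times S^D_+\times S^D_+\times\mathbb R_+.$$
Otherwise, we can strictly separate a compact convex set from this closed cone. This gives $c\in S^D$, $a,b\in S^D_+$ and $\theta\ge0$ such that, on $\mathcal K\times\mathcal K$,
$$c\cdot(w+w'-q-r)+a\cdot(w'-q)+b\cdot(w'-r)+\theta\big(\mathsf H(q)+\mathsf H(r)-\lambda-\lambda'\big)<0.$$
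By compactness we may increase $\theta$ slightly, and then normalize it to $1$. Maximizing over $\mathcal K\times\mathcal K$ yields
$$\sigma(c)+\sigma(c+a+b)<(c+a)\cdot q-\mathsf H(q)+(c+b)\cdot r-\mathsf H(r)\le\sigma(c+a)+\sigma(c+b).$$
This contradicts (3.1).

Step 3. On $M$, we have $\psi^*(u)=h\cdot u+t\mathsf H(u)-f(t,h)$. By the convexity of $\psi^*$,
$$\Phi_{t,h}(w)\ge f(t,h)+t(\mathsf H(w)-\lambda),$$
and likewise for $w'$. The matrices $w$, $\alpha=q-w=w'-r$ and $\beta=r-w=w'-q$ are positive semi-definite. Hence
$$\begin{aligned}\Phi_{t,h}(w)+\Phi_{t,h}(w')-2f(t,h)&\ge t\big(\mathsf H(w)+\mathsf H(w')-\mathsf H(q)-\mathsf H(r)\big)\\&=t\int_0^1\!\!\int_0^1\nabla^2\mathsf H(w+x\alpha+z\beta)[\alpha,\beta]\,\mathrm dx\,\mathrm dz.\end{aligned}$$
The left side is nonpositive, and the integrand is nonnegative by (2.3). So both vanish, which proves the proposition. ∎

## 4. The lattice of phases

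**Proposition 4.1** (Lattice structure). *The set $M$ is a finite distributive lattice, and*
$$q\wedge r+q\vee r=q+r,\qquad\mathsf H(q\wedge r)+\mathsf H(q\vee r)=\mathsf H(q)+\mathsf H(r).\tag{4.1}$$
*There are a finite poset $\mathsf T$, nonzero $\alpha_j\in S^D_+$ and $\lambda_j\in\mathbb R$ such that Parts (1) and (3) of Theorem 1.2 hold and $\mathsf H(q_I)=\mathsf H(q_-)+\sum_{j\in I}\lambda_j$.*

Here $\wedge$ and $\vee$ are taken within $M$. To identify them with the corners of a rectangle, we study the subspaces in which the field can jump.

For a subspace $U\subset\mathbb R^D$, let $S(U)$ be the space of symmetric matrices with range in $U$. For $\alpha,\beta\in S^D_+$, the polynomial $q\mapsto\nabla^2\mathsf H(q)[\alpha,\beta]$ is nonnegative and nondecreasing on $S^D_+$, by (2.3). If it vanishes at some $q_0\in S^D_{++}$, then it vanishes on $\{0\le q\le q_0\}$ and hence identically. Also, two elements of $S^D_+$ with the same range dominate positive multiples of each other.

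It follows that, for $q\in S^D_{++}$, the range of the positive semi-definite matrix $\nabla^2\mathsf H(q)\alpha$ depends only on $U=\operatorname{ran}\alpha$. We denote it by $\Gamma(U)$. The map $\nabla^2\mathsf H(q)$ sends $S(U)$ into $S(\Gamma(U))$. For $W=\operatorname{ran}\beta$, we have
$$\begin{gathered}\Gamma(U+W)=\Gamma(U)+\Gamma(W),\\ \Gamma(U)\perp W\iff\nabla^2\mathsf H(q)[\alpha,\beta]=0\iff U\perp\Gamma(W).\end{gathered}\tag{4.2}$$
Set $E=\Gamma(\mathbb R^D)$. We say that a subspace $U\subset E$ is *$k$-stable* if $\Gamma(C_k(y)U)\subset U$ for every $y\in\mathbb R^D$.

**Lemma 4.2** (Stable subspaces). *Let $k\in S^D$.*

1. *Every $k$-stable $U$ has a $k$-stable complement $U^c$ in $E$ such that $\Gamma(U^\perp)\subset U^c$ and $C_k(y)U\perp U^c$ for all $y$. The orthogonal projections of $x$ on $U$ and on $U^c$ are independent under every $\mu_{k,y}$.*
2. *The $k$-stable subspaces form a finite Boolean algebra under $+$, $\cap$ and $U\mapsto U^c$.*

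*Proof.* (1) Set $\tilde U=\sum_yC_k(y)U$ and $U^c=E\cap\tilde U^\perp$. Since $\Gamma(\tilde U)\subset U$, (4.2) gives $\Gamma(U^\perp)\subset U^c$. Since $C_k(0)$ is positive definite, $U\cap U^c=\{0\}$ and $\mathbb R^D=C_k(0)U+U^\perp$. Applying $\Gamma$ to the last identity gives $E=U\oplus U^c$.

Next, $C_k(y)U^c\subset U^\perp$, so $U^c$ is stable. Finally, the mixed second derivatives of $\Lambda_k$ along $U$ and $U^c$ vanish everywhere. So the joint Laplace transform of the two projections factorizes.

(2) Stability is clearly preserved by sums and intersections. Let $\Pi$ be the projection of $E$ onto $U$ along $U^c$. It is self-adjoint for each of the inner products $C_k(y)$ on $E$. Differentiating in $y$, we see that $\Pi$ can be moved between any two slots of the symmetric form $\Theta=\nabla^3\Lambda_k(y)$ on $E^3$. If $\Pi'$ comes from another stable subspace, then
$$\Theta[\Pi\Pi'u,v,v']=\Theta[\Pi'u,\Pi v,v']=\Theta[u,\Pi v,\Pi'v']=\Theta[\Pi u,v,\Pi'v']=\Theta[\Pi'\Pi u,v,v'].$$
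So $z=(\Pi\Pi'-\Pi'\Pi)u$ satisfies $\nabla^3\Lambda_k(y)[z,z,z]=0$ for all $y$. The function $\lambda\mapsto\Lambda_k(\lambda z)$ is therefore a polynomial of degree at most two. It is Lipschitz because $P$ has bounded support, so it is affine. Thus $z\cdot C_k(0)z=0$ and $z=0$.

We have shown that these projections commute. They are orthogonal for the inner product $C_k(0)$ on a finite-dimensional space, and (2) follows. ∎

For $\alpha\in S^D_+$, write $U_\alpha=\Gamma(\operatorname{ran}\alpha)$.

**Lemma 4.3** (Jumps). *Let $q$ and $r=q+\alpha$ be phases, with $\alpha\ge0$. Then $U_\alpha=\operatorname{ran}(k_r-k_q)$. This subspace is $k_q$-stable and $k_r$-stable, and it is zero only if $\alpha=0$. In a rectangle, $U_\alpha$ and $U_\beta$ are stable at the fields of all four corners, and $U_\alpha\cap U_\beta=\{0\}$.*

*Proof.* With $a=k_r-k_q\ge0$, we have
$$a=t\int_0^1\nabla^2\mathsf H(q+x\alpha)\alpha\,\mathrm dx,\qquad\alpha=\int_0^1\nabla^2\psi(k_q+xa)a\,\mathrm dx.$$
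The first identity gives $\operatorname{ran}a=U_\alpha$. The second shows that $a=0$ forces $\alpha=0$. By (2.2), continuity and the positivity of the density of $y_k$, it also gives
$$C_k(y)U_\alpha\subset\operatorname{ran}\alpha,\qquad\forall\, k\in\{k_q,k_r\},\ y\in\mathbb R^D.$$
This implies stability. In a rectangle, each corner is an endpoint of a jump by $\alpha$ and of a jump by $\beta$. If $u\in U_\alpha\cap U_\beta$, then $C_{k_w}(0)u\in\operatorname{ran}\alpha$. This range is orthogonal to $U_\beta$ by (4.2). Hence $u\cdot C_{k_w}(0)u=0$ and $u=0$. ∎

*Proof of Proposition 4.1.* Step 1. We show that in any rectangle $(w,q,r,w')$, with $q=w+\alpha$ and $r=w+\beta$, we have $w=q\wedge r$ and $w'=q\vee r$.

Let $u\in M$ satisfy $u\le q$ and $u\le r$. By Proposition 3.1, there is a rectangle $(v,u,w,v')$. Write $u=v+\gamma$ and $w=v+\eta$. Then $\gamma\le\eta+\alpha$ and $\gamma\le\eta+\beta$. The subspaces $U_\alpha,U_\beta,U_\gamma,U_\eta$ are all $k_w$-stable, so Lemma 4.2 gives
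$$U_\gamma\subset(U_\eta+U_\alpha)\cap(U_\eta+U_\beta)=U_\eta+(U_\alpha\cap U_\beta)=U_\eta.$$
Since $U_\gamma\cap U_\eta=\{0\}$, we get $\gamma=0$, and so $u\le w$. If instead $u\ge q$ and $u\ge r$, take a rectangle $(v,u,w',v')$ and write $u=v'-\gamma$ and $w'=v'-\eta$. The same two inequalities hold, and the same argument at $k_{w'}$ gives $u\ge w'$.

Thus $M$ is a lattice and (4.1) holds. By (4.1), the pair $(q\wedge r,q\vee r)$ determines $r$ when $q$ is given. This cancellation law characterizes distributive lattices [4]. The set of rectangles is compact, and each pair $(q,r)$ belongs to exactly one. So $\wedge$ and $\vee$ are continuous.

Step 2. We show that $M$ is finite. It is homeomorphic to $\{k\in S^D_{++}:V(k)=f(t,h)\}$, which is a compact real-analytic set by Lemma 2.2.

We use two classical facts. A compact real-analytic set has a finite triangulation [12], and the link of each of its points has even Euler characteristic [18]. Hence, in a connected component of dimension $d\ge1$, each $(d-1)$-simplex lies in an even number of $d$-simplices. The sum of the $d$-simplices is then a nonzero homology class modulo two (see also [5]). Such a component is not contractible.

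Let $M_0$ be a connected component of $M$. The images of $M_0\times M_0$ under $\vee$ and $\wedge$ are connected and contain $M_0$. So $M_0$ is a sublattice, and its elements of minimal and maximal trace are its least and greatest elements. Let $\gamma$ be a path in $M_0$ from the former to the latter. The homotopy $(q,\theta)\mapsto q\vee\gamma(\theta)$ contracts $M_0$. So each of the finitely many components is a point.

Step 3. By Birkhoff's representation theorem [4], $M$ is isomorphic to the lattice of ideals of a finite poset $\mathsf T$. Write $q_I$ for the phase of the ideal $I$, and $q_-=q_\emptyset$. Let $j$ be minimal outside $I$. Apply (4.1) to the ideals $I$ and $\{i:i\le j\}$. This shows that the increments of $q_I$ and of $\mathsf H(q_I)$ upon adding $j$ do not depend on $I$. We call them $\alpha_j$ and $\lambda_j$.

If $q,r$ are incomparable, the sides $\alpha,\beta$ of their rectangle are nonzero. Then $U_\alpha$ and $U_\beta$ are nonzero, and $U_\beta\subset U_\alpha^c$ at $k_w$. Part (3) of Theorem 1.2 follows from Lemma 4.2(1). ∎

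## 5. Persistence of splittings

**Proposition 5.1** (Jumps never merge). *The poset $\mathsf T$ is a forest with at most $D$ leaves.*

Fix a phase $w$ and a $k_w$-stable subspace $U_1$, and let $U_2=U_1^c$. Set
$$\mathcal D=S(U_1)\oplus S(U_2),\qquad\mathcal A=(k_w+\mathcal D)\cap S^D_{++}.$$
We will show that the field of the largest phase lies in $\mathcal A$. The proof follows the characteristic line of $w$ from time $0$ to time $t$.

**Lemma 5.2** (Invariance). *For $k\in\mathcal A$, the subspaces $U_1,U_2$ are $k$-stable. For $a_i\in S(U_i)$, we have $\nabla^2\psi(k)[a_1,a_2]=0$ and $\nabla G(k)a_i\in S(U_i)$.*

*Proof.* The projections of $x$ on $U_1$ and $U_2$ are independent under $\mu_{k_w,y}$. The density of $\mu_{k,y}$ with respect to this law is a product of functions of the two projections. So they remain independent, and $C_k(y)U_1\subset U_2^\perp$. By Lemma 4.2(1) at $k_w$, we have $\Gamma(U_2^\perp)\subset U_1$. The same holds with the indices exchanged. The remaining claims follow from (2.2). ∎

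Let $e\in\mathcal D$ be the sum of the orthogonal projections onto $U_1$ and $U_2$. For $s\in[0,t]$ and $\tau\ge0$, set
$$h_{s,\tau}=h+(t-s)\nabla\mathsf H(w)+\tau e.$$
We say "at $(s,\tau)$" for the model with parameters $(s,h_{s,\tau})$. The results of Section 4 apply to it when $s>0$. Its fields solve
$$k-k_w=\tau e+s\big(G(k)-G(k_w)\big).\tag{5.1}$$
The right side always lies in $S(E)$. By Lemma 5.2, it lies in $\mathcal D$ when $k\in\mathcal A$. We call a phase *split* if its field belongs to $\mathcal A$.

**Lemma 5.3** (Intervals). *Let $b\le r$ be split phases at $(s,\tau)$, with $s>0$. Then there are phases $r_1,r_2\ge b$ such that $r=r_1\vee r_2$ and $U_{r_i-b}\subset U_i$. Moreover, every phase between $b$ and $r$ is split.*

*Proof.* Write $k_r-k_b=a_1+a_2$ with $a_i\in S(U_i)$. Since $U_1\cap U_2=\{0\}$, testing on $U_2^\perp$ and $U_1^\perp$ shows that $a_1,a_2\ge0$.

Consider $k=k_b+xa_1+za_2$ for $x,z\in[0,1]$. By Lemma 5.2,
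$$h_{s,\tau}+sG(k)-k=R_1(x)+R_2(z)$$
for some functions $R_i$ with values in $S(U_i)$. By (2.4) and Lemma 5.2, $\partial_xV(k)=\nabla^2\psi(k)[a_1,R_1(x)]$. Hence $\partial_z\partial_xV(k)$ is the derivative of $\nabla^2\psi[a_1,a_2]$ in the direction $R_1(x)\in\mathcal D$, which is zero. Therefore
$$V(k_b+a_1)+V(k_b+a_2)=V(k_b)+V(k_r)=2\max V.$$
So $k_b+a_i$ is the field of a phase $r_i$, and $b\le r_i\le r$.

A positive semi-definite matrix below both $a_1$ and $a_2$ is zero. Applying this to $k_{r_1\wedge r_2}-k_b$ and to $k_r-k_{r_1\vee r_2}$ gives $r_1\wedge r_2=b$ and $r_1\vee r_2=r$.

Now let $u$ be a phase between $b$ and $r$, and set $u_i=u\wedge r_i$. Then $u_1\wedge u_2=b$, and $u=u_1\vee u_2$ by distributivity. So $u-u_1=u_2-b$ by (4.1). Lemma 4.3 gives $k_{u_1}-k_b\in S(U_1)$ and $k_u-k_{u_1}\in S(U_2)$. ∎

**Lemma 5.4** (No bifurcation). *Suppose that $(s_n,\tau_n)\to(s,\tau)$, that $k_n$ is a field at $(s_n,\tau_n)$, and that $k_n\to k\in\mathcal A$. Then $k_n\in\mathcal A$ for all large $n$.*

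*Proof.* The limit $k$ is a field at $(s,\tau)$. Consider $J=s\nabla G(k)$ as a linear map on $S(E)$. It is self-adjoint for the inner product $\nabla^2\psi(k)$. It preserves positive semi-definiteness, and it preserves $S(W)$ for every $k$-stable $W$. Since $k$ maximizes $V$, (2.4) gives $\nabla^2\psi(k)[a,Ja-a]\le0$. Hence
$$\Pi=\lim_{\theta\to\infty}e^{-\theta}e^{\theta J}$$
exists and is a projection onto $\ker(J-\mathrm{Id})$. It has the same two preservation properties as $J$.

We claim that $\ker(J-\mathrm{Id})\subset\mathcal D$. This kernel is spanned by the closed pointed cone $\mathcal C$ of its positive semi-definite elements. So it suffices to consider a matrix $a$ spanning an extreme ray of $\mathcal C$.

The identity $a=Ja$ and (2.2) show that $\operatorname{ran}a$ is $k$-stable. By Lemma 4.2(2), $\operatorname{ran}a=W_1\oplus W_2$, where $W_i=U_i\cap\operatorname{ran}a$ is $k$-stable. Choose $e_i\ge0$ with range $W_i$ such that $a\le e_1+e_2$. Then $a\le\Pi e_1+\Pi e_2$, so some $\Pi e_i$ is nonzero. Its range lies in $W_i\subset\operatorname{ran}a$, so $a-\varepsilon\Pi e_i\in\mathcal C$ for small $\varepsilon>0$. By extremality, $a$ is a multiple of $\Pi e_i\in\mathcal D$. This proves the claim.

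Let $\mathcal D'$ be the orthogonal complement of $\mathcal D$ in $S(E)$ for $\nabla^2\psi(k)$. It is $J$-invariant, and $J-\mathrm{Id}$ is invertible on it. Write $k_n=d_n+z_n$ with $d_n\in k_w+\mathcal D$ and $z_n\in\mathcal D'$. Then $d_n\to k$ and $z_n\to0$. Modulo $\mathcal D$, equation (5.1) reads
$$z_n\equiv s_n\big(G(d_n+z_n)-G(d_n)\big)=Jz_n+o(|z_n|).$$
This forces $z_n=0$ for large $n$. ∎

**Lemma 5.5** (Persistence). *The largest element $q_+$ of $M(t,h)$ is split.*

*Proof.* Step 1. We show that all phases at $(s,\tau)$ are split when $\tau$ is large, uniformly in $s$.

The map $k\mapsto h_{s,\tau}+sG(k)$ preserves the closed convex set
$$\mathcal B=\{k\in k_w+S(E):k\ge h+\tau e\},$$
which contains all the fields. It also preserves the nonempty closed subset $\mathcal B\cap\mathcal A$. Let $\pi$ be the orthogonal projection onto $E$. For $k\in\mathcal B$ and $a\in S(E)$, Lemma 2.2 and the boundedness of $C_k$ give
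$$|\nabla G(k)a|=O\big(|a|\,\mathbb E\operatorname{tr}(\pi C_k(y_k)\pi)\big)=O\big(|a|\operatorname{tr}(\pi k^{-1}\pi)\big)=O(|a|/\tau).$$
So the map is a contraction of $\mathcal B$ for large $\tau$, and its unique fixed point lies in $\mathcal A$.

Step 2. Let $\mathcal G$ be the set of $s\in[0,t)$ such that, for every $\tau\ge0$, all phases at $(s,\tau)$ are split. It contains $0$, because the only field at $(0,\tau)$ is $k_w+\tau e$. It is open in $[0,t)$ by Step 1, compactness and Lemma 5.4.

Step 3. Let $s\in(0,t]$ be a limit of elements of $\mathcal G$. By the closed graph property, there is at least one split phase at $(s,\tau)$ for every $\tau\ge0$.

Fix $\tau$ and let $r$ be the largest phase at $(s,\tau)$. Take $\tau_n\downarrow\tau$ and split phases $q_n$ at $(s,\tau_n)$ that converge to a split phase $q$ at $(s,\tau)$. Comparing the values of the Hopf functional at $q_n$ and $r$, for both parameters, gives $e\cdot q_n\ge e\cdot r$. Thus $e\cdot(r-q)\le0$, while $r\ge q$. So $\operatorname{ran}(r-q)\perp E$, and $U_{r-q}=\{0\}$ by (4.2). By Lemma 4.3, $r=q$ is split.

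For $\tau>0$, the same argument with $\tau_n\uparrow\tau$ shows that the smallest phase is split. Then all phases at $(s,\tau)$ are split, by Lemma 5.3. For $\tau=0$ and $s<t$, the only phase is $w$, by Proposition 2.1.

Hence $\mathcal G$ is also closed in $[0,t)$, and $\mathcal G=[0,t)$. Applying Step 3 with $s=t$ and $\tau=0$ completes the proof. ∎

*Proof of Proposition 5.1.* Let $i,j\in\mathsf T$ be incomparable. Set $I=\{l:l<i\text{ or }l<j\}$ and $w=q_I$. The ideals $I$, $I\cup\{i\}$, $I\cup\{j\}$ and $I\cup\{i,j\}$ give a rectangle. Take $U_1=U_{\alpha_i}$. Then $U_{\alpha_j}\subset U_2$.

By Lemmas 5.5 and 5.3, there are ideals $I_1,I_2\supset I$ with $I_1\cup I_2=\mathsf T$ and $U_{q_{I_n}-w}\subset U_n$ for $n=1,2$. Since $U_{\alpha_i}$ and $U_{\alpha_j}$ are nonzero, we have $i\notin I_2$ and $j\notin I_1$. A common upper bound of $i$ and $j$ would belong to $I_1$ or $I_2$, and would force that ideal to contain both. So there is none, and $\mathsf T$ is a forest.

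By Lemma 4.3, the subspaces $U_{\alpha_\ell}$ attached to the leaves $\ell$ are nonzero and $k_{q_+}$-stable, with pairwise trivial intersections. By Lemma 4.2(2), there are at most $\dim E\le D$ of them. ∎

## 6. Realization of forests

**Proposition 6.1** (Realization). *For every forest $\mathsf T$, there are a model satisfying (HS) and $h\in S^D_{++}$ such that $M(1,h)$ is order isomorphic to the lattice of ideals of $\mathsf T$.*

The building block is a model with two phases, in which $n$ correlated coordinates become exactly independent in the upper phase. Let $c=(\log2)/(2n^2)$. On $\{\pm1\}^n$, consider
$$P(x)\propto\exp\Big(g\sum_{\ell\ne\ell'}x_\ell x_{\ell'}\Big),\qquad\mathsf H(q)=c\sum_{\ell,\ell'}q_{\ell\ell'}^{\mathsf p},\qquad t=1,\qquad h=\eta\,\mathrm{Id}.$$
This $\mathsf H$ corresponds to $A=\sqrt c\sum_\ell\mathbf e_\ell^{\otimes\mathsf p}$, where $(\mathbf e_\ell)$ is the standard basis.

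**Lemma 6.2.** *Fix $n\ge1$. For every sufficiently large $\mathsf p$, there are $g\ge0$ and $\eta>0$ with the following properties.*

1. *There are exactly two phases $q^0,q^1$, and $q^1_{\ell\ell}>q^0_{\ell\ell}$ for all $\ell$.*
2. *At their fields $k^0,k^1$, the operator norm of $\nabla G$ is less than $1$.*
3. *Let $\mathcal L$ be the set of $k\in S^n_{++}$ whose off-diagonal entries all equal $g$. Then $k^1\in\mathcal L$. For $k\in\mathcal L$, the matrix $C_k(y)$ is diagonal and the off-diagonal entries of $G(k)$ equal $g$.*

*Proof.* If $n=1$, take $g=0$. Otherwise, let $\rho(g)=\mathbb E\xi_1\xi_2=1-O(e^{-g})$. For large $\mathsf p$, the intermediate value theorem gives $g\in[c\mathsf p/2,c\mathsf p]$ such that $c\mathsf p\,\rho(g)^{\mathsf p-1}=g$.

For $k\in\mathcal L$, the law $\mu_{k,y}$ is a product measure. So $C_k(y)$ is diagonal, and by (2.2) the off-diagonal entries of $\nabla\psi(k)$ equal $\rho(g)$. Those of $G(k)$ therefore equal $g$.

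Let $\mathbf 1=(1,\dots,1)$. We have $\xi=\xi_1\mathbf 1$ outside an event of probability exponentially small in $\mathsf p$. Let $\iota(s)$ be the mutual information between a uniform sign $\kappa$ and $\sqrt{2s}\,\kappa+\zeta_1$. It increases strictly from $0$ to $\log2$, with $\iota'>0$. As $\mathsf p\to\infty$,
$$\psi(k)\longrightarrow\mathbf 1\cdot k\mathbf 1-\iota(\mathbf 1\cdot k\mathbf 1).$$
By convexity, $\psi$ and $\nabla\psi$ converge locally uniformly on $S^n_{++}$. Define $\eta_*$ by $\iota(n\eta_*)=\frac12\log2$. All estimates below are uniform in $\eta\in[\eta_*/2,2\eta_*]$.

Step 1. Consider the map $k\mapsto h+G(k)$ on the closed convex sets
$$\mathcal R_0=\{k\ge h:|k-h|\le1\},\qquad\mathcal R_1=\{k\ge h:\mathbf 1\cdot k\mathbf 1\ge\sqrt{\mathsf p}\}.$$
On $\mathcal R_0$, the entries of $\nabla\psi$ are bounded in absolute value by a constant less than $1$. So $G$ and $\nabla G$ are exponentially small, and the map is a contraction of $\mathcal R_0$. Its fixed point satisfies $k^0=h+o(1)$ and
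$$V(k^0)=n\eta-\iota(n\eta)+o(1).$$

On $\mathcal R_1$, the estimator $\operatorname{sign}(\mathbf 1\cdot y_k)\mathbf 1$ equals $\xi$ with probability $1-O(e^{-\sqrt{\mathsf p}})$. Hence $\mathbb E\operatorname{tr}C_k(y_k)=O(e^{-\sqrt{\mathsf p}})$. By (2.2), the entries of $\nabla\psi$ are $1-O(e^{-\sqrt{\mathsf p}})$, and
$$G=c\mathsf p\,(\mathbf 1\mathbf 1^\intercal+o(1)),\qquad\nabla G=O(\mathsf p^2e^{-\sqrt{\mathsf p}}).$$
So the map is a contraction of $\mathcal R_1$. It preserves the nonempty closed set $\mathcal R_1\cap\mathcal L$, so its fixed point $k^1$ lies in $\mathcal L$.

Write $q^i=\nabla\psi(k^i)$. By Fano's inequality, $\mathcal I(\xi;y_{k^1})\to\log2$. Since $|k^1|=O(\mathsf p)$, (2.2) gives
$$V(k^1)=\eta\operatorname{tr}q^1+\mathsf H(q^1)+k^1\cdot\mathbb EC_{k^1}(y_{k^1})-\mathcal I(\xi;y_{k^1})=n\eta-\tfrac12\log2+o(1).$$
Both fixed points depend continuously on $\eta$. We can therefore choose $\eta=\eta_*+o(1)$ such that $V(k^0)=V(k^1)$.

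Step 2. It remains to exclude other phases. Suppose that, along a sequence $\mathsf p\to\infty$, there is a phase $q$ whose field $k$ lies outside $\mathcal R_0\cup\mathcal R_1$.

Since $|G(k)|>1$, the largest diagonal entry of $q$ tends to $1$. The coordinates of $\xi$ agree with probability tending to $1$, so all entries of $q$ tend to $1$. Since $k\notin\mathcal R_1$, we then have
$$\mathsf H(q)\le\mathsf p^{-1}\,\mathbf 1\cdot G(k)\mathbf 1\le\mathsf p^{-1/2}.$$
Testing the definition of $\psi^*(q)$ at $2\eta_*\mathrm{Id}$ gives
$$\Phi_{1,h}(q)\le n\eta-\iota(2n\eta_*)+o(1)<V(k^1),$$
a contradiction. ∎

*Proof of Proposition 6.1.* For the empty forest, take $A=0$. Otherwise, for $j\in\mathsf T$, let $\mathsf L_j$ be the set of leaves $\ell\ge j$. Attach to $j$ the model of Lemma 6.2 with coordinates indexed by $\mathsf L_j$, using the same large $\mathsf p$ for all $j$. We label its objects with the subscript $j$.

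Let $P=\bigotimes_jP_j$, and write $q^{(j)}$ for the $j$-th diagonal block of a matrix $q$. For small $\varepsilon\ge0$ and small $\theta\in\mathbb R^{\mathsf T}$, set
$$\mathsf H(q)=\sum_j\mathsf H_j(q^{(j)})+\varepsilon\sum_{i<j}\sum_{\ell\in\mathsf L_j}q^{(i)}_{\ell\ell}\big(q^{(j)}_{\ell\ell}\big)^{\mathsf p-1},\qquad h=\bigoplus_j(\eta_j+\theta_j)\,\mathrm{Id}.$$
Each new monomial is obtained by adding to $A$ a column proportional to $\mathbf e_{i\ell}\otimes\mathbf e_{j\ell}^{\otimes(\mathsf p-1)}$. All fields are block diagonal, and on block diagonal matrices $\psi(k)=\sum_j\psi_j(k^{(j)})$.

Step 1. At $(\varepsilon,\theta)=0$, the fields are indexed by the subsets $S\subset\mathsf T$. The $j$-th block is $k_j^1$ if $j\in S$, and $k_j^0$ otherwise.

By Lemma 6.2(2), for small $(\varepsilon,\theta)$ the map $k\mapsto h+G(k)$ is a contraction on a block diagonal neighborhood of each of these matrices. Its fixed point $k^S(\varepsilon,\theta)$ there is smooth in the parameters. By compactness, as in Proposition 2.1, every field is one of the $k^S$.

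Let $v_S=V(k^S)$. Since $k^S$ is a critical point of $V$,
$$v_S-v_\emptyset=\sum_{j\in S}(a_j\theta_j+b_j\varepsilon)+\varepsilon\sum_{\substack{i<j\\ i,j\in S}}c_{ij}+O(\varepsilon^2+|\theta|^2).\tag{6.1}$$
Here the $b_j$ are constants, $a_j=\operatorname{tr}(q_j^1-q_j^0)>0$, and
$$c_{ij}=\sum_{\ell\in\mathsf L_j}(q_i^1-q_i^0)_{\ell\ell}\Big((q_j^1)_{\ell\ell}^{\mathsf p-1}-(q_j^0)_{\ell\ell}^{\mathsf p-1}\Big)>0.$$

Step 2. Let $I$ be an ideal and let $j$ be minimal outside $I$. We claim that $\delta_j=v_{I\cup\{j\}}-v_I$ does not depend on $I$, with no error term.

Let $S$ be any subset containing every $i<j$. The perturbation changes only the diagonal entries of $h+G(k)$. So, by Lemma 6.2(3), the iteration from $k^S(0,0)$ keeps $k^{(i)}\in\mathcal L_i$ for all $i<j$.

On $\mathcal L_i$, the covariance is diagonal. By (2.2), the off-diagonal entries of $\nabla\psi_i$ are constant there, and $\psi_i$ is locally a sum of functions of single diagonal entries.

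Divide the unconstrained entries of $k$ into two groups, according to whether their leaf indices belong to $\mathsf L_j$. Since $\mathsf T$ is a forest, a block $i\ge j$ lies entirely in the first group, and a block incomparable with $j$ lies entirely in the second. Each coupling monomial involves a single leaf. Hence the iteration acts separately on the two groups, and $V$ is a sum of one function of each group.

Consequently, $v_S$ is the sum of a function of $S\cap\{i:i\ge j\}$ and a function of $S\setminus\{i:i\ge j\}$. Since $I$ contains no $i\ge j$, the claim follows.

Step 3. By (6.1),
$$\delta_j=a_j\theta_j+\varepsilon\Big(b_j+\sum_{i:\,i<j}c_{ij}\Big)+O(\varepsilon^2+|\theta|^2).$$
The implicit function theorem gives $\theta(\varepsilon)=O(\varepsilon)$ for which all the $\delta_j$ vanish. With this choice, $v_I=v_\emptyset$ for every ideal $I$. For a general subset $S$, (6.1) becomes
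$$v_S-v_\emptyset=-\varepsilon\sum_{j\in S}\ \sum_{i<j,\ i\notin S}c_{ij}+O(\varepsilon^2).$$
For small $\varepsilon>0$, this is negative whenever $S$ is not an ideal. So the phases are exactly the matrices $q_I=\nabla\psi(k^I)$ with $I$ an ideal.

Step 4. It remains to compare the orders. For small $\varepsilon$, inspection of the diagonal entries shows that $q_I\le q_{I'}$ implies $I\subset I'$.

Conversely, let $I\subset I'$. Write $q_I\wedge q_{I'}=q_{I_1}$ and $q_I\vee q_{I'}=q_{I_2}$, so that $I_1\subset I$. For small $\varepsilon$, the diagonal entries in (4.1) force $\mathbb 1_{I_1}+\mathbb 1_{I_2}=\mathbb 1_I+\mathbb 1_{I'}$. Hence $I_1=I$, and $q_I\le q_{I'}$. ∎
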